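# Run-time error certificates for non-linear Gaussian filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that a scalar recursion, driven by integrals against a Gaussian filter's own output, bounds the distance from that output to the true posterior. With a prescribed probability, the bound holds at all steps up to a prescribed horizon $T$, or until the recursion crosses an explicit alarm level. It controls total variation, tail probabilities and, given a second-moment bound on the state, the Wasserstein distance. We assume that the measurements are generated by the model, that the prior and the additive noises are non-degenerate Gaussians, and that the model functions are locally Lipschitz. No observability, stability or mixing condition is needed. For Kalman-type filters with positive-semidefinite residual covariances, we also estimate the size of the certificate. On any run whose covariances stay bounded and whose normalised Hessians and integration errors stay below a small $\kappa$, it is $O(\kappa\log T)$ at fixed tolerances and raises no alarm for horizons up to $\exp(c/\kappa^2)$. Both orders are optimal.

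**Index Terms**—Gaussian filtering, a posteriori error bounds, Fisher information, Wasserstein distance, Poincaré inequalities

## I. Introduction

Extended, unscented and other Gaussian filters report a mean and a covariance at every time-step [2]. Their users treat the corresponding Gaussian as the conditional distribution of the state, and in safety-critical applications they rely on its far tails. For a non-linear model this Gaussian can be badly wrong, and the true posterior is not available for comparison.

The error made in a single step can be computed. The difficulty is to know what later steps do to it, because conditioning on a measurement can magnify a small error in the prior by an arbitrary factor. The usual remedy is to impose global conditions under which the optimal filter forgets its past. Such conditions fail for models as simple as a phase tracker, on which Gaussian filters nevertheless work well for a very long time.

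This article shows that, for a correctly specified model, the filter can bound its own accumulated error while it runs, without any such conditions.

### A. Prior work and contributions

Morelande and García-Fernández [3] computed the Kullback–Leibler error of the joint Gaussian approximation in one update. Karvonen and Särkkä [1] used a second-order Poincaré inequality to bound the Wasserstein error of the joint distribution of state and measurement over one prediction and one update. Their bound does not cover the conditional distribution, several time-steps or numerical integration. They single out conditioning as the main obstacle and call for a stability analysis of a new kind. Classical analyses concern the estimation error and assume bounds on the filter's random covariances [4] or a linear measurement model [5].

Several multi-step comparisons with the true posterior exist. Those of [6], [7], for ensemble Kalman filters, have horizon-dependent constants and are informative for nearly Gaussian or nearly affine problems. González et al. [8] obtain long-time bounds for misspecified filters under contraction conditions. Del Moral and Gerber [9] prove time-uniform bounds of global errors by local ones under minorisation and confinement conditions. Their application to a linearised Kalman filter requires a linear measurement model of full column rank, and its bound is small when the Jacobian of the dynamics is nearly constant on the whole space.

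Closest in purpose are the computable bounds of Wang and Gorodetsky [10]. These hold for fixed data, but propagate errors through evidence-dependent Lipschitz constants that need not be less than one. Noack et al. [11] propagate bounds on linearisation errors through sets of densities. Jang et al. [12] give a recursive certificate for the mean-square error of a distributionally robust extended Kalman filter.

Our contributions are the following.

1. For the model of Section II and any Gaussian filter, we construct a certificate $\beta_t$. With probability at least $1-\alpha$, at every stage before the alarm and the horizon, all but a fraction $\eta$ of the true posterior is within $e\beta_t$ of the reported Gaussian in an $L^p$ Fisher distance (Theorem 8). The horizon and the tolerances $\alpha,\eta$ enter only through $p\geq\log(5T^2/(\alpha\eta))$. All constants are absolute.
2. For twice continuously differentiable models and Kalman-type filters with positive-semidefinite residual covariances, we bound $\beta_t$ by Hessians and integration errors (Theorem 10).
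3. We show on a phase tracker that the resulting accuracy and horizon are of optimal order (Theorem 11).

The proof has two ingredients. First, the gradient of the log-ratio of the true and approximate densities obeys the linear error recursion of the Kalman filter, with explicit source terms. These terms have to be averaged over the unknown posterior. Second, we cap the density ratio at $2^p$ after every stage, which turns these averages into Gaussian integrals at the price of a factor of two. A Poincaré inequality shows that the mass removed is of order $e^{-p}$, and removed mass does not grow on average under conditioning.

Several elements have precedents. Boyen and Koller [13] exploited averaging over the measurements in their analysis of approximate filters for mixing chains. Picard [14] used integration by parts to study the continuous-time extended Kalman filter in small noise. Contraction of relative Fisher information in Gaussian channels appears in [15], $L^p$ Fisher distances serve as error bounds for static posteriors in [16], and truncation of filters to compact sets is used in [17]. To our knowledge, the capping argument and the resulting certificate are new.

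### B. Notational conventions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $\|\cdot\|$ for the spectral norm. Symmetric matrices are compared in the Löwner order. The Jacobian of $u$ is $J_u$, and $\nabla^2u$ is its tensor of second derivatives.

Densities are identified with the measures they define. We set $\|u\|_{p,\mu}=(\int|u|^p\mu\,dx)^{1/p}$ and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. A function is *regular* if it is positive, integrable and locally Lipschitz. We use the conventions $0/0=\infty/\infty=0$ and $x/0=\infty$ for $x>0$.

## II. Gaussian filters and their local errors

We consider the system

$$X_k=f(X_{k-1})+U_k,\qquad Y_k=h(X_k)+V_k,\qquad k=1,\dots,T. \tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^d$ are locally Lipschitz. The variables $X_0\sim\mathcal N(m_0,P_0)$, $U_k\sim\mathcal N(0,\Sigma_U)$ and $V_k\sim\mathcal N(0,\Sigma_V)$ are independent, with positive-definite covariances. All probabilities refer to this model.

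Time-step $k$ consists of two *stages*, the prediction $t=2k-1$ and the update $t=2k$. Let $\mathcal F_t=\sigma(Y_1,\dots,Y_{\lfloor t/2\rfloor})$ and let $\pi_t$ be the density of $X_{\lceil t/2\rceil}$ given $\mathcal F_t$. Then $\pi_t=\mathcal T_t\pi_{t-1}$, where

$$(\mathcal T_{2k-1}\mu)(x')=\int\mu(x)\,\mathcal N(x'\mid f(x),\Sigma_U)\,dx,\qquad
(\mathcal T_{2k}\mu)(x)=\frac{\mu(x)\,\mathcal N(Y_k\mid h(x),\Sigma_V)}{Z_k(Y_k)}.$$

Here $Z_k$ is the *true* density of $Y_k$ given $\mathcal F_{2k-1}$. It does not depend on $\mu$, so $\mathcal T_t$ is linear and monotone. It also preserves regularity.

If $\mu$ is $\mathcal F_{2k-1}$-measurable and $\psi\geq0$, the factor $Z_k$ cancels on averaging:

$$\mathbb E\Big[\int\psi(x,Y_k)(\mathcal T_{2k}\mu)(x)\,dx\,\Big|\,\mathcal F_{2k-1}\Big]
=\iint\psi(x,y)\,\mu(x)\,\mathcal N(y\mid h(x),\Sigma_V)\,dx\,dy. \tag{2}$$

In particular, every stage preserves total mass in conditional expectation.

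By a *Gaussian filter* we mean any sequence of $\mathcal F_t$-measurable Gaussians $\gamma_t=\mathcal N(m_t,P_t)$ with $P_t>0$ and $\gamma_0=\pi_0$. When stage $t$ is fixed, we abbreviate $m=m_{t-1}$ and $P=P_{t-1}$.

**Definition 1.** Stage $t$ is of *Kalman type* if there are an $\mathcal F_{t-1}$-measurable vector $a$, matrix $A$ and symmetric *residual covariance* $\Omega$ such that the following holds.

- For a prediction, $m_t=a$ and $P_t=APA^\top+\Sigma_U+\Omega$.
- For an update, $S=APA^\top+\Sigma_V+\Omega$ is invertible and, with $K=PA^\top S^{-1}$,
$$m_t=m+K(Y_k-a),\qquad P_t=P-KSK^\top.$$

We set $(g,\Sigma,F,G)=(f,\Sigma_U,A,I)$ for a prediction and $(g,\Sigma,F,G)=(h,\Sigma_V,I-KA,-K)$ for an update. The *residual* is $r(x)=g(x)-a-A(x-m)$.

In both cases

$$P_t=FPF^\top+G(\Sigma+\Omega)G^\top. \tag{3}$$

Every prediction is of Kalman type, since $\Omega$ can be solved for once $A$ is chosen. The standard non-iterated filters are of Kalman type at all stages [18]:

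- The extended Kalman filter has $a=g(m)$, $A=J_g(m)$ and $\Omega=0$.
- The exact moment-matching filter of [1] has $a=\mathbb E g$, $A=\mathbb EJ_g$ and $\Omega=\operatorname{Cov}(r)$, with moments taken under $\gamma_{t-1}$.
- A sigma-point filter obtains $a$, $A$ and $\Omega$ by linear regression on its points. Non-negative weights give $\Omega\geq0$.

Fix $p\geq2$. For a stage of Kalman type, define a propagation factor and two local errors:

$$\begin{aligned}
\rho_t&=\|P_t^{-1/2}FP^{1/2}\|,\\
\delta_t&=\|P_t^{-1/2}Gr\|_{p,\gamma_{t-1}},\\
\sigma_t&=\|P_t^{-1/2}(FPJ_r^\top-G\Omega)\Sigma^{-1/2}\|_{p,\gamma_{t-1}}.
\end{aligned} \tag{4}$$

None of these involves the true posterior. They are finite if, for example, $J_g$ grows at most polynomially.

## III. Fisher information and Wasserstein distance

We write $d_{\rm TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, and $d_{\rm W}$ for the first Wasserstein distance. The quantity we propagate is the $L^p$ relative Fisher information of a regular function $\mu$,

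$$\mathcal I_t(\mu)=\int\Big|P_t^{1/2}\nabla\log\frac{\mu}{\gamma_t}\Big|^p\mu\,dx .$$

It is defined without normalising $\mu$, and $\mathcal I_t(c\mu)=c\,\mathcal I_t(\mu)$ for $c>0$.

**Proposition 2.** If $\nu$ is a regular probability density and $s=\mathcal I_t(\nu)^{1/p}$, then

$$D_{\rm KL}(\nu\,\|\,\gamma_t)\leq s^2/2,\qquad d_{\rm TV}(\nu,\gamma_t)\leq s/2,\qquad d_{\rm W}(\nu,\gamma_t)\leq\|P_t\|^{1/2}s .$$

*Proof.* Gross's logarithmic Sobolev inequality [19] gives $2D_{\rm KL}\leq\|P_t^{1/2}\nabla\log(\nu/\gamma_t)\|_{2,\nu}^2\leq s^2$. The other bounds follow from Pinsker's inequality $2d_{\rm TV}^2\leq D_{\rm KL}$ and Talagrand's inequality $d_{\rm W}^2\leq2\|P_t\|D_{\rm KL}$ [20]. ∎

## IV. Poincaré inequalities and capped densities

The next two inequalities are known; compare [21], [22]. We recall their common proof because the constants matter.

**Proposition 3.** Let $p\geq2$ and let $\xi$ be a standard Gaussian vector.

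(i) If a random vector $v$ and a random matrix $N$ are jointly independent of $\xi$, then
$$\|v+N\xi\|_p^2\leq\|v\|_p^2+(p-1)\|N\|_p^2.$$

(ii) If $u$ is vector-valued and locally Lipschitz with $\|J_u(\xi)\|_p<\infty$, then
$$\|u(\xi)-\mathbb Eu(\xi)\|_p\leq\sqrt{p-1}\,\|J_u(\xi)\|_p.$$

*Proof.* Let $W$ be a standard Brownian motion and $M_s=M_0+\int_0^sN_{s'}\,dW_{s'}$, with $\|M_0\|_p$ and $\int_0^1\|N_s\|_p^2\,ds$ finite. The Hessian of $|x|^p$ is at most $p(p-1)|x|^{p-2}I$. Itô's formula and Hölder's inequality therefore give

$$\frac{d}{ds}\mathbb E|M_s|^p\leq\frac{p(p-1)}2\,(\mathbb E|M_s|^p)^{1-2/p}\,\|N_s\|_p^2 .$$

Hence $\|M_1\|_p^2\leq\|M_0\|_p^2+(p-1)\int_0^1\|N_s\|_p^2\,ds$.

For (i), take $M_0=v$ and $N_s=N$. For (ii) with $u$ bounded, use the Clark–Ocone representation $u(W_1)-\mathbb Eu(W_1)=\int_0^1\mathbb E[J_u(W_1)\mid W_s]\,dW_s$ and Jensen's inequality. The general case follows by truncating the components of $u$. ∎

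Part (ii) shows that a density of moderate Fisher information can be placed below a multiple of the Gaussian at very little cost.

**Lemma 4.** Let $\mu$ be regular with $\int\mu\leq1$ and $\mathcal I_t(\mu)<\infty$. Then $\bar\mu=\min(\mu,2^p\gamma_t)$ is regular and

$$\mathcal I_t(\bar\mu)\leq\mathcal I_t(\mu),\qquad \int(\mu-\bar\mu)\leq\Big(\frac2{\sqrt p}\Big)^p\mathcal I_t(\mu). \tag{5}$$

Moreover, for every Borel set $B$,

$$\mu(B)^{1/p}\leq\gamma_t(B)^{1/p}+p^{-1/2}\,\mathcal I_t(\mu)^{1/p}. \tag{6}$$

*Proof.* Almost everywhere, $\nabla\log(\bar\mu/\gamma_t)$ equals either $\nabla\log(\mu/\gamma_t)$ or zero. Together with $\bar\mu\leq\mu$, this proves the first inequality.

Put $u=(\mu/\gamma_t)^{1/p}$ and $c=\int u\gamma_t$. Jensen's inequality gives $c\leq1$. Since $\|P_t^{1/2}\nabla u\|_{p,\gamma_t}=\mathcal I_t(\mu)^{1/p}/p$, Proposition 3(ii) yields

$$\|u-c\|_{p,\gamma_t}\leq p^{-1/2}\,\mathcal I_t(\mu)^{1/p}.$$

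On $\{u>2\}$ we have $u\leq2(u-c)$. Therefore

$$\int(\mu-\bar\mu)\leq\int_{\{u>2\}}u^p\gamma_t\leq2^p\|u-c\|_{p,\gamma_t}^p,$$

which completes (5). Finally, $\mu(B)^{1/p}=\|u1_B\|_{p,\gamma_t}\leq c\,\gamma_t(B)^{1/p}+\|u-c\|_{p,\gamma_t}$. ∎

## V. Certificates for Gaussian filters

Iterated, variational and learned updates need not be of Kalman type. For an arbitrary update $t=2k$, let

$$\pi_t^\circ(x)\propto\gamma_{t-1}(x)\,\mathcal N(Y_k\mid h(x),\Sigma_V)$$

be the exact Bayes update of the filter's own prediction, and set

$$\rho_t=\|P_t^{1/2}P^{-1/2}\|,\qquad\delta_t^\circ=\mathcal I_t(\pi_t^\circ)^{1/p}.$$

The quantity $\mathcal I_t(\pi_t^\circ)$ is a ratio of two explicit integrals against $\gamma_{t-1}$. For a Kalman-type update $F=P_tP^{-1}$, so the two definitions of $\rho_t$ agree.

**Definition 5.** A *certificate* is a sequence of $\mathcal F_t$-measurable numbers $\beta_t\in[0,\infty]$, with $\beta_0=0$, that obeys one of two rules at each stage. The rule for each stage is selected in advance. At a stage of Kalman type one may use

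$$\beta_t^2\geq(\rho_t\beta_{t-1}+2\delta_t)^2+4(p-1)\sigma_t^2, \tag{7}$$

and at any update one may use

$$\beta_t\geq\rho_t\beta_{t-1}+2\delta_t^\circ . \tag{8}$$

The *alarm time* $\tau$ is the first $t$ with $\beta_t>\sqrt p/(2e)$, or $2T+1$ if there is none.

The rules are inequalities so that the integrals can be replaced by upper bounds. We prove one lemma for each rule. In both lemmas, $\mu$ is a regular $\mathcal F_{t-1}$-measurable function with

$$\mu\leq2^p\gamma_{t-1},\qquad\mathcal I_{t-1}(\mu)<\infty. \tag{9}$$

**Lemma 6.** If stage $t$ is of Kalman type and $\delta_t,\sigma_t<\infty$, then

$$\mathbb E[\mathcal I_t(\mathcal T_t\mu)\mid\mathcal F_{t-1}]^{2/p}\leq\big(\rho_t\,\mathcal I_{t-1}(\mu)^{1/p}+2\delta_t\big)^2+4(p-1)\sigma_t^2 .$$

*Proof.* Write $\mu'=\mathcal T_t\mu$ and

$$b(x)=P\nabla\log\mu(x)+x-m,\qquad b'(x)=P_t\nabla\log\mu'(x)+x-m_t .$$

Then $\mathcal I_{t-1}(\mu)=\|P^{-1/2}b\|_{p,\mu}^p$ and $\mathcal I_t(\mu')=\|P_t^{-1/2}b'\|_{p,\mu'}^p$. Define

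$$\Psi(x,w)=Fb(x)+Gr(x)+\big(FPJ_r(x)^\top-G\Omega\big)\Sigma^{-1}w .$$

We claim that

$$\mathbb E[\mathcal I_t(\mu')\mid\mathcal F_{t-1}]\leq\iint|P_t^{-1/2}\Psi(x,w)|^p\,\mu(x)\,\mathcal N(w\mid0,\Sigma)\,dx\,dw. \tag{10}$$

*Update.* Put $w=Y_k-h(x)$. Then $\nabla\log\mu'=\nabla\log\mu+J_h^\top\Sigma^{-1}w$ and $P_t=FP$, so

$$\begin{aligned}
b'&=Fb-F(x-m)+P_tJ_h^\top\Sigma^{-1}w+x-m-K\big(h(x)+w-a\big)\\
&=Fb-Kr+(P_tJ_h^\top-K\Sigma)\Sigma^{-1}w .
\end{aligned}$$

We have $P_tA^\top=KS-KAPA^\top=K(\Sigma+\Omega)$ and $J_h=A+J_r$. Hence $P_tJ_h^\top-K\Sigma=FPJ_r^\top+K\Omega$, and $b'(x)=\Psi(x,Y_k-h(x))$. Equation (2) now gives (10), with equality.

*Prediction.* Fix $x'$. Put $w=x'-f(x)$ and $q(x)=\mu(x)\,\mathcal N(w\mid0,\Sigma)$, so that $\mu'(x')=\int q\,dx$. Differentiation under the integral gives

$$b'(x')\mu'(x')=\int(x'-a-P_t\Sigma^{-1}w)\,q\,dx. \tag{11}$$

On the other hand,

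$$AP\nabla q=\big[Ab-A(x-m)+APJ_f^\top\Sigma^{-1}w\big]q. \tag{12}$$

The right-hand side of (12) is integrable. Indeed, $(1+|w|)\mathcal N(w\mid0,\Sigma)$ is bounded, while $b$, $x-m$ and $APJ_f^\top$ lie in $L^p(\mu)$ by (9) and $\sigma_t<\infty$. Each component of (12) is thus an integrable directional derivative of the integrable, locally Lipschitz function $q$, and so has integral zero.

Add this zero integral to (11). Using $x'-a=r+A(x-m)+w$ and $APJ_f^\top+\Sigma-P_t=APJ_r^\top-\Omega$, we obtain

$$b'(x')=\int\Psi\big(x,x'-f(x)\big)\frac{q(x)}{\mu'(x')}\,dx .$$

Jensen's inequality and integration over $x'$ give (10).

*Conclusion.* Apply Proposition 3(i) to (10) with $\xi=\Sigma^{-1/2}w$. By homogeneity, it applies although $\mu$ is not normalised. This gives

$$\mathbb E[\mathcal I_t(\mu')\mid\mathcal F_{t-1}]^{2/p}\leq\|P_t^{-1/2}(Fb+Gr)\|_{p,\mu}^2+(p-1)\|P_t^{-1/2}(FPJ_r^\top-G\Omega)\Sigma^{-1/2}\|_{p,\mu}^2 .$$

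We have $|P_t^{-1/2}Fb|\leq\rho_t|P^{-1/2}b|$, and (9) gives $\|\cdot\|_{p,\mu}\leq2\|\cdot\|_{p,\gamma_{t-1}}$. Minkowski's inequality finishes the proof. ∎

**Lemma 7.** If stage $t=2k$ is any update and $c\in[0,\infty)$ is $\mathcal F_{t-1}$-measurable, then

$$\mathbb E\Big[\frac{\mathcal I_t(\mathcal T_t\mu)}{(\rho_tc+2\delta_t^\circ)^p}\,\Big|\,\mathcal F_{t-1}\Big]\leq\frac{\mathcal I_{t-1}(\mu)}{c^p}+1 .$$

*Proof.* We may assume that the right-hand side is finite. Let

$$v(x)=P^{1/2}\nabla\log\frac\mu{\gamma_{t-1}}(x),\qquad s(x,Y_k)=P_t^{1/2}\nabla\log\frac{\pi_t^\circ}{\gamma_t}(x).$$

As a function of $x$, the ratio $\mathcal T_t\mu/\gamma_t$ is proportional to $(\mu/\gamma_{t-1})(\pi_t^\circ/\gamma_t)$. When $\delta_t^\circ<\infty$ we therefore have, for almost every $x$,

$$\Big|P_t^{1/2}\nabla\log\frac{\mathcal T_t\mu}{\gamma_t}\Big|\leq\rho_t|v|+|s|\leq(\rho_tc+2\delta_t^\circ)\max\Big(\frac{|v|}c,\frac{|s|}{2\delta_t^\circ}\Big).$$

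If a denominator in the maximum vanishes, so does its numerator. When $\delta_t^\circ=\infty$, the ratio in the lemma is zero. In all cases that ratio is at most

$$\int\Big[\Big(\frac{|v|}c\Big)^p+\Big(\frac{|s|}{2\delta_t^\circ}\Big)^p\Big]\,\mathcal T_t\mu\,dx .$$

By (2), the first term has conditional expectation $\mathcal I_{t-1}(\mu)/c^p$. By (2) and (9), the second has conditional expectation at most

$$\iint\frac{|s(x,y)|^p}{\delta_t^\circ(y)^p}\,\gamma_{t-1}(x)\,\mathcal N(y\mid h(x),\Sigma_V)\,dx\,dy .$$

By the definition of $\delta_t^\circ$, the inner integral is at most $\int\gamma_{t-1}(x)\mathcal N(y\mid h(x),\Sigma_V)\,dx$. This integrates to one in $y$. ∎

We now come to the main result.

**Theorem 8.** Consider the model (1) and any Gaussian filter. Let $\alpha\in(0,1)$, $\eta\in(0,1/2]$ and

$$p\geq\log\frac{5T^2}{\alpha\eta},$$

and let $\beta_t$ be a certificate with alarm time $\tau$. With probability at least $1-\alpha$, for every $t<\tau$ there is a regular probability density $\nu_t$ such that

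$$\pi_t\geq(1-\eta)\,\nu_t\qquad\text{and}\qquad\mathcal I_t(\nu_t)^{1/p}\leq e\beta_t . \tag{13}$$

*Proof.* Note that $p>\log10>2$. Run the exact recursion with a cap after every stage:

$$\mu_0=\gamma_0,\qquad\bar\mu_t=\min(\mu_t,2^p\gamma_t),\qquad\mu_t=\mathcal T_t\bar\mu_{t-1}.$$

These functions are regular and $\mathcal F_t$-measurable. Monotonicity of $\mathcal T_t$ gives $\bar\mu_t\leq\mu_t\leq\pi_t$.

*Step 1: the Fisher information.* Put $R_t=1_{\{t<\tau\}}\mathcal I_t(\mu_t)/\beta_t^p$, so that $R_0=0$. We show by induction that

$$\mathbb E[R_t\mid\mathcal F_{t-1}]\leq R_{t-1}+1,\qquad\text{and hence}\qquad\mathbb ER_t\leq t. \tag{14}$$

On $\{\tau\leq t-1\}$ we have $R_t=0$. On $\{\tau>t-1\}$ the induction hypothesis makes $R_{t-1}$ finite almost surely. Lemma 4 then shows that $\bar\mu_{t-1}$ satisfies (9), with

$$\mathcal I_{t-1}(\bar\mu_{t-1})\leq R_{t-1}\beta_{t-1}^p .$$

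Under rule (8), inequality (14) follows from Lemma 7 with $c=\beta_{t-1}$.

Under rule (7), let $\hat\beta\leq\beta_t$ be the square root of the right-hand side of (7). It is $\mathcal F_{t-1}$-measurable. If $\hat\beta=\infty$, then $\tau=t$ and $R_t=0$. Otherwise Lemma 6 gives

$$\mathbb E[\mathcal I_t(\mu_t)\mid\mathcal F_{t-1}]\leq\max(R_{t-1},1)\,\hat\beta^p .$$

If $\hat\beta=0$, then $R_t=0$ almost surely. If $\hat\beta>0$, division by $\hat\beta^p$ gives (14).

*Step 2: the missing mass.* Put $D_t=1-\int\mu_t\in[0,1)$ and $\ell_t=\int(\mu_t-\bar\mu_t)$. Since $\mathcal T_t$ preserves mass in conditional expectation,

$$\mathbb E[D_t\mid\mathcal F_{t-1}]=D_{t-1}+\ell_{t-1}.$$

Thus $D_t$ is a non-negative submartingale with $D_0=0$. On $\{t<\tau\}$, inequality (5) and the definition of $\tau$ give

$$\ell_t\leq(2\beta_t/\sqrt p)^pR_t\leq e^{-p}R_t .$$

As $\tau$ is a stopping time, (14) yields

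$$\mathbb ED_{\min(2T,\tau)}=\sum_{t=0}^{2T-1}\mathbb E[\ell_t1_{\{t<\tau\}}]\leq2T^2e^{-p}.$$

By Doob's maximal inequality, the probability that $D_t>\eta$ for some $t<\tau$ is at most $2T^2e^{-p}/\eta$.

*Step 3: conclusion.* By (14) and Markov's inequality, the probability that $R_t>e^p/2$ for some $t\leq2T$ is at most

$$2e^{-p}\,T(2T+1)\leq3T^2e^{-p}/\eta .$$

Outside an event of probability at most $5T^2e^{-p}/\eta\leq\alpha$, we therefore have $D_t\leq\eta$ and $R_t\leq e^p/2$ for all $t<\tau$. Set $\nu_t=\mu_t/(1-D_t)$. Then $\pi_t\geq\mu_t\geq(1-\eta)\nu_t$ and $\mathcal I_t(\nu_t)\leq2\,\mathcal I_t(\mu_t)\leq(e\beta_t)^p$. ∎

**Corollary 9.** Under the assumptions of Theorem 8, with probability at least $1-\alpha$, for all $t<\tau$ and all Borel sets $B$,

$$d_{\rm TV}(\pi_t,\gamma_t)\leq\frac{e\beta_t}2+\eta, \tag{15}$$

$$\pi_t(B)\leq\Big(\gamma_t(B)^{1/p}+\frac{e\beta_t}{\sqrt p}\Big)^p+\eta. \tag{16}$$

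If also $\mathbb E|X_k|^2\leq M^2$ for $k\leq T$, then with probability at least $1-2\alpha$, for all $t<\tau$,

$$d_{\rm W}(\pi_t,\gamma_t)\leq e\|P_t\|^{1/2}\beta_t+M\sqrt{2T\eta/\alpha}+\eta\sqrt{|m_t|^2+\operatorname{tr}P_t}. \tag{17}$$

*Proof.* By (13), $\pi_t=(1-\eta)\nu_t+\eta\nu_t'$ for some probability density $\nu_t'$. Proposition 2 gives (15), and (6) gives (16).

For (17), convexity of $d_{\rm W}$ gives

$$d_{\rm W}(\pi_t,\gamma_t)\leq d_{\rm W}(\nu_t,\gamma_t)+\eta\int|x|\nu_t'+\eta\int|x|\gamma_t .$$

Proposition 2 bounds the first term, and the Cauchy–Schwarz inequality bounds the last. Since $\eta\nu_t'\leq\pi_t$, the middle term is at most $(\eta\int|x|^2\pi_t)^{1/2}$. By Markov's inequality and a union bound, $\int|x|^2\pi_t\leq2TM^2/\alpha$ for all $1\leq t\leq2T$ with probability at least $1-\alpha$. The case $t=0$ is trivial. ∎

Because $p$ depends only logarithmically on $\eta$, the terms containing $\eta$ are cheap to suppress. For an affine model and the Kalman filter, $\beta_t=0$ is a certificate, and letting $\alpha,\eta\to0$ recovers $\pi_t=\gamma_t$. The proofs are unchanged if $f$ and $h$ depend on $k$ and on $Y_1,\dots,Y_{k-1}$, as they do under feedback control.

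We next bound the certificate by second derivatives. For a stage of Kalman type, let $\tilde r(z)=\Sigma^{-1/2}r(m+P^{1/2}z)$ and let $\xi$ be standard Gaussian. Define

$$\kappa_t=\max\Big\{\|\nabla^2\tilde r(\xi)\|_p,\ |\mathbb E\tilde r(\xi)|,\ |\mathbb EJ_{\tilde r}(\xi)|,\ \sqrt{\operatorname{tr}(\Sigma^{-1}\Omega)}\Big\},\qquad\omega_t=\|P_t^{-1/2}G\Sigma^{1/2}\| .$$

The first entry of $\kappa_t$ is the normalised Hessian of $f$ or $h$. The next two are the integration errors in $a$ and $A$, which vanish for the exact moment-matching filter. For that filter the last entry equals $\|\tilde r(\xi)\|_2$, which is at most the first by two applications of Proposition 3(ii) with exponent two. Its $\kappa_t$ is therefore just the Hessian term.

**Theorem 10.** Let $f$ and $h$ be twice continuously differentiable, and let every stage be of Kalman type with $\Omega\geq0$. Then $\rho_t,\omega_t\leq1$, and

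$$\beta_0=0,\qquad\beta_t^2=(\rho_t\beta_{t-1}+3p\,\omega_t\kappa_t)^2+16p^2\kappa_t^2 \tag{18}$$

defines a certificate.

Consider a run on which $\kappa_s\leq\kappa$ and $\omega_s\leq\omega\leq1$ at all stages $s\leq t$, and $P_s\leq\Gamma\Sigma_U$ at all predictions $s\leq t$, where $\Gamma\geq1$. On that run

$$\beta_t\leq p\kappa\,(12\,\omega\Gamma+6\sqrt\Gamma)\leq18\,\Gamma p\kappa, \tag{19}$$

and $\tau>t$ if $p\leq(100\,\Gamma\kappa)^{-2}$.

*Proof.* By (3), the numbers $\rho_t$, $\omega_t$ and $\|P_t^{-1/2}G\Omega^{1/2}\|$ are at most one. Put $q=\sqrt{p-1}\leq p/2$. Applying Proposition 3(ii) to $J_{\tilde r}$ and then to $\tilde r$ gives

$$\|J_{\tilde r}(\xi)\|_p\leq(1+q)\kappa_t,\qquad\|\tilde r(\xi)\|_p\leq(1+q+q^2)\kappa_t\leq\tfrac32p\kappa_t .$$

Hence $2\delta_t\leq3p\,\omega_t\kappa_t$. The matrix that defines $\sigma_t$ equals

$$(P_t^{-1/2}FP^{1/2})J_{\tilde r}^\top-(P_t^{-1/2}G\Omega^{1/2})\,\Omega^{1/2}\Sigma^{-1/2}.$$

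Thus $\sigma_t\leq(2+q)\kappa_t$ and $2q\sigma_t\leq4p\kappa_t$. This shows that (18) implies (7).

Let $\rho_{s,t}=\prod_{j=s+1}^t\rho_j$. The triangle inequality in $\mathbb R^2$ and induction give

$$\beta_t\leq3p\sum_{s=1}^t\rho_{s,t}\,\omega_s\kappa_s+4p\Big(\sum_{s=1}^t\rho_{s,t}^2\kappa_s^2\Big)^{1/2}. \tag{20}$$

At a prediction $s$ we have $AP_{s-1}A^\top\leq P_s-\Sigma_U\leq(1-1/\Gamma)P_s$, so $\rho_s\leq\theta=(1-1/\Gamma)^{1/2}$. Consequently $\rho_{s,t}\leq\theta^{\lfloor(t-s)/2\rfloor}$, and

$$\sum_s\rho_{s,t}\leq\frac2{1-\theta}\leq4\Gamma,\qquad\sum_s\rho_{s,t}^2\leq2\Gamma .$$

This proves (19), at stage $t$ and at all earlier stages. The last claim follows because $36e<100$. ∎

The covariance bound in this theorem need only hold on the observed run, where it can be checked. The validity of the certificate does not depend on it. Inequality (20) also shows how much each earlier prediction and update contributes to the current bound.

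## VI. Optimality of the bounds

For fixed $\alpha$, $\eta$ and $\Gamma$, Theorem 10 gives a certificate of order $\kappa\log T$ and no alarm for horizons up to $\exp(c/\kappa^2)$. The total variation bound is informative while $\kappa\log T$ is small. The tail bound (16) remains informative until the alarm, since $e\beta_t/\sqrt p\leq1/2$.

To show that neither order can be improved, consider the phase tracker

$$X_k=\lambda X_{k-1}+U_k,\qquad Y_k=\frac1\varepsilon\begin{pmatrix}\sin\varepsilon X_k\\ \cos\varepsilon X_k\end{pmatrix}+V_k, \tag{21}$$

with $\lambda\in\{0,1\}$, $\Sigma_U=1$, $\Sigma_V=I$, $P_0\leq1$ and $0<\varepsilon\leq1/10$.

**Theorem 11.** Apply the exact moment-matching filter or the extended Kalman filter to (21). There are absolute constants $c,C,T_0>0$ such that the following hold.

(a) On every run and for every $p\geq2$, the hypotheses of Theorem 10 hold with $\Gamma=2$, $\omega=1$ and $\kappa=2\varepsilon$.

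(b) If $\lambda=0$ and $T_0\leq T\leq e^{1/\varepsilon}$, then with probability at least $1/2$,
$$\max_{k\leq T}d_{\rm TV}(\pi_{2k},\gamma_{2k})\geq c\,\varepsilon\log T .$$

(c) If $\lambda=1$, then for every $k\geq1$, almost surely,
$$\pi_{2k}\big(\{x:|x-m_{2k}|<1/\varepsilon\}\big)\leq Ck^{-1/2}\exp(\pi^2/\varepsilon^2).$$

*Proof.* (a) The predictions are exact Kalman predictions and have $\kappa_t=0$. At an update, use the orthonormal vectors $e_1=(\cos\varepsilon m,-\sin\varepsilon m)^\top$ and $e_2=(\sin\varepsilon m,\cos\varepsilon m)^\top$. They give

$$\varepsilon h(m+z)=e_1\sin\varepsilon z+e_2\cos\varepsilon z .$$

The two components are uncorrelated for $z\sim\mathcal N(0,P)$. Both filters therefore have

$$m_t=m+\frac{\chi P}{1+v}\,e_1^\top Y_k,\qquad P_t=P-\frac{\chi^2P^2}{1+v}. \tag{22}$$

For the extended filter, $\chi=1$ and $v=P$. For the exact filter, $\chi=e^{-\varepsilon^2P/2}$ and $v=\varepsilon^{-2}\mathbb E\sin^2\varepsilon z\in[\chi^2P,P]$.

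If $P\leq2$, then $\chi^2\geq0.98$ and $P_t\leq(P+0.02P^2)/(1+P)\leq1$. By induction, all predicted variances are at most two. Finally, $|\nabla^2\tilde r|=P\varepsilon\leq2\varepsilon$, which settles the exact filter. For the extended filter, $\tilde r(0)$, $J_{\tilde r}(0)$ and $\Omega$ vanish, so Taylor's theorem bounds the other entries of $\kappa_t$ by $2\varepsilon$.

(b) The time-steps are independent, and each prediction is $\mathcal N(0,1)$. Write $Y_k=(y,\varepsilon^{-1}+w)^\top$ and $L=(\tfrac12\log T)^{1/2}$, so that $\varepsilon L^2\leq1/2$.

If $|X_k|\leq1$ and both components of $V_k$ lie in $[L+1,L+2]$, then $y,w\in[L,L+3]$. This event has probability at least a constant times $e^{-(L+2)^2}$, which exceeds $1/T$ for large $T_0$. It therefore occurs for some $k\leq T$ with probability at least $1/2$.

Fix such a $k$ and put $t=2k$. By (22), $m_t=(\tfrac12+O(\varepsilon^2))y$ and $1/P_t=2+O(\varepsilon^2)$. Since $|h|$ is constant, $\psi=\log(\pi_t/\gamma_t)$ satisfies

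$$\psi'(x)=-x+y\cos\varepsilon x-(\varepsilon^{-1}+w)\sin\varepsilon x+(x-m_t)/P_t .$$

For $|x-m_t|\leq1$ we have $x=L/2+O(1)$. Taylor expansion then gives

$$\psi'(x)=-\varepsilon wx+O(\varepsilon^2L^3)=-\tfrac12\varepsilon L^2+O(\varepsilon L),$$

with absolute implied constants. For large $T_0$, it follows that $\psi'\leq-s$ on this interval, where $s=\varepsilon L^2/4\leq1/8$.

Thus $|\psi|\geq s/2$, and hence $|e^\psi-1|\geq s/4$, on at least one of the intervals $[m_t-1,m_t-\tfrac12]$ and $[m_t+\tfrac12,m_t+1]$. Each has $\gamma_t$-mass bounded below by an absolute constant, because $1/2\leq P_t\leq1$. The claim follows from $d_{\rm TV}(\pi_t,\gamma_t)=\frac12\int|e^\psi-1|\gamma_t$.

(c) Let $\Lambda=2\pi/\varepsilon$. Let $\mathcal G$ be generated by $X_0$ and by $V_j$ and $U_j\bmod\Lambda$ for $j\leq k$. Periodicity of $h$ gives $\mathcal F_{2k}\subset\mathcal G$.

Given $\mathcal G$, the $U_j$ are independent, and each lives on a coset of $\Lambda\mathbb Z$ with weights proportional to $e^{-u^2/2}$. The second largest weight is at least $e^{-\Lambda^2/2}$ times the largest. Every atom therefore has mass at most $1-\tfrac12e^{-\Lambda^2/2}$.

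The Kolmogorov–Rogozin inequality [23] states that if $k$ independent integer-valued variables have no atom larger than $1-q$, then their sum has no atom larger than $C'(kq)^{-1/2}$, where $C'$ is absolute. Given $\mathcal G$, every atom of $X_k$ thus has mass at most $Ck^{-1/2}e^{\Lambda^2/4}$.

The interval in (c) is $\mathcal G$-measurable and shorter than $\Lambda$, so it contains at most one atom. Taking the conditional expectation given $\mathcal F_{2k}$ proves the claim. ∎

Take $\alpha=1/4$ and $\eta=\varepsilon$, with $\varepsilon$ small. For $1/\varepsilon\leq T\leq e^{1/\varepsilon}$, part (a) and (15) bound the largest total variation error by a constant times $\varepsilon\log T$. This matches (b).

With $p=(400\varepsilon)^{-2}$ instead, (16) certifies that $\{|x-m_t|\geq1/\varepsilon\}$ has posterior mass at most $0.6^p+\eta$ for $\exp(c'/\varepsilon^2)$ steps. When $\lambda=1$, part (c) shows that this set has almost all the mass after $\exp(21/\varepsilon^2)$ steps. The cause is the classical phenomenon of cycle slipping [24]. In particular, $T$ cannot be removed from the condition on $p$ in Theorem 8.

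## VII. A numerical example

Consider (21) with $\lambda=1$ and $\varepsilon\leq10^{-3}$. Start the extended Kalman filter from its stationary variance $P_0=1/\varphi$, where $\varphi=(1+\sqrt5)/2$. The predicted variance is then $\varphi$, the gain is $e_1^\top/\varphi$, and $\rho_t=1/\varphi$ at every stage. Choose $T=10^9$ and $\alpha=\eta=10^{-6}$, for which $p=72$ is admissible.

The local errors of the predictions vanish. For the updates, we use $|e_1^\top r(m+z)|\leq\varepsilon^2|z|^3/6$ and $|J_r(m+z)|\leq\varepsilon|z|$. A scalar standard Gaussian satisfies $\mathbb E\xi^q\leq\sqrt2(q/e)^{q/2}$ for even $q$, so (4) gives

$$\delta_t\leq\tfrac16\varphi\,\varepsilon^2\|\xi\|_{216}^3\leq192\,\varepsilon^2,\qquad\sigma_t\leq\varepsilon\|\xi\|_{72}\leq5.18\,\varepsilon .$$

With equality in (7),

$$\beta_{2k}^2\leq(\beta_{2k-2}/\varphi^2+384\,\varepsilon^2)^2+(87.3\,\varepsilon)^2 .$$

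By induction $\beta_t\leq95\,\varepsilon$ at all stages, and there is no alarm.

For $\varepsilon=10^{-4}$, Corollary 9 gives two guarantees that hold at all $10^9$ time-steps simultaneously with probability at least $1-10^{-6}$. The reported Gaussian is within $0.013$ of the true posterior in total variation. Every set to which it assigns probability at most $10^{-5}$ has true posterior probability at most $1.4\times10^{-5}$.

## VIII. Conclusion

Theorem 8 converts the local errors of a Gaussian filter into a high-probability bound on its distance from the true posterior. It accounts for conditioning, accumulation over time and numerical integration, and it needs no stability property of the system or of the optimal filter.

The result has limitations. It says nothing about measurements that were not generated by the model. It is one-sided, so an alarm does not prove that the filter has failed. The integrals in (4) must be bounded from above, for example through Theorem 10; an uncontrolled quadrature estimate does not suffice. Finally, $\sigma_t$ contains $\Sigma_U^{-1/2}$ at predictions, so the certificate deteriorates for non-linear dynamics with very little process noise. We leave open whether a comparable certificate exists for deterministic dynamics.
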